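# A Sharp Sample Threshold for Heterogeneous Few-Shot Model Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReForm framework of Ye, Zhan, Jiang and Zhou moves a trained multi-class model to a new feature space by optimal transport (OT) and rectifies it with a few examples. Its generalization bound covers only identical feature spaces. We determine how many examples the heterogeneous case needs. For Gaussian tasks with $d$ features and a growing number $C$ of classes, reuse is all-or-nothing. Below an explicit sample size, no algorithm improves to leading order on learning from scratch. Above it, one OT problem does as well as knowing the feature correspondence. For $C\gg\log d$ the threshold is $d(\log d-I_{\rm meta})/(r\log C)$, where $r$ measures task relatedness and $I_{\rm meta}$ is the information in the meta-representation of a feature.

The paper has four parts. We first state the threshold and prove the lower bounds (cf. Section 1). We then derive and analyze the solver (cf. Section 2) and discuss the consequences (cf. Section 3). Finally, we treat arbitrary former models and costs, and the case of few classes (cf. Section 4).

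## 1 Theoretical Analysis of the Heterogeneous Model Reuse

Consider a $C$-class task whose $d$ features correspond in an unknown way to those of a former task. As in [1], the former data are unavailable. We have only the former linear model $W_0\in\mathbb R^{d\times C}$ and meta-representations $M_0,M\in\mathbb R^{d\times h}$ of the former and current features. Columns of a model are written $\mathbf w_c$, rows of a matrix are written $M_i$, and logarithms are natural. The semantic cost is $Q_{ij}=\|M_i-M_{0,j}\|^2$.

Let $W_0,M_0,\Xi,\Xi'$ have independent standard normal entries, and let $\Pi$ be an independent uniform permutation matrix. The current task is given by

$$W^*=\sqrt r\,\Pi W_0+\sqrt v\,\Xi,\qquad M=\sqrt\rho\,\Pi M_0+\sqrt{1-\rho}\,\Xi', \tag{1}$$

where $r\in(0,1]$, $v=1-r$ and $\rho\in[0,1)$. The training set $\mathcal D_N$ has $N$ examples, with independent instances $\mathbf x\sim\mathcal N(0,\mathrm{Id}_d)$ and labels $y=\arg\max_c\langle\mathbf w^*_c,\mathbf x\rangle$.

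A learner sees $\mathcal D_N$ and side information $R$. Its smallest possible expected cross-entropy on a test example, with no limit on computation, is the conditional entropy

$$L_N^R=\mathrm H(y\mid\mathbf x,\mathcal D_N,R).$$

This is nonincreasing in $N$. Heterogeneous reuse is the case $R=S:=(W_0,M_0,M)$, for which we write $L_N$. We compare it with learning from scratch, $L_N^{\rm scr}$, where $R$ is empty, and with the oracle $L_N^{\rm ora}$, where $R=(S,\Pi)$. The oracle faces the homogeneous reuse problem. Accuracies and errors are also averaged over all the randomness.

Put $\tau=\sqrt{2\log C/d}$. Our learner minimizes a ReForm objective whose data term is a prototype loss [2]:

$$\min_{W,T}\ \sum_{n=1}^N\|\mathbf x_n-\tau\mathbf w_{y_n}\|^2+\frac1v\|W-\sqrt r\,TW_0\|_F^2+\frac{\sqrt\rho}{1-\rho}\langle T,Q\rangle. \tag{2}$$

Here $T$ ranges over permutation matrices, and the middle term is a constraint when $v=0$. Section 2 obtains a minimizer $(\hat W,\hat T)$ from one OT linear program. Define

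$$s=\frac{2N\log C}{dC},\qquad I_{\rm lab}=\frac C2\log\frac{1+s}{1+vs},\qquad I_{\rm meta}=\frac h2\log\frac1{1-\rho},\qquad A=I_{\rm lab}+I_{\rm meta}.$$

**Theorem 1.** *Let $d\to\infty$ with $C\to\infty$, $C\le d^{O(1)}$, $s=O(1)$ and $r$ bounded away from zero. The parameters $h$ and $\rho$ may vary freely. Then*

$$\frac{L_N^{\rm scr}}{\log C}=\frac1{1+s}+o(1),\qquad \frac{L_N^{\rm ora}}{\log C}=\frac v{1+vs}+o(1),$$

*and the accuracy of every learner without side information tends to $0$. Moreover, for each fixed $\varepsilon\in(0,1)$:*

*(a) If $A\le(1-\varepsilon)\log d$, then $L_N=L_N^{\rm scr}+o(\log C)$, and the accuracy of every learner that sees $(\mathcal D_N,S)$ tends to $0$.*

*(b) If $A\ge(1+\varepsilon)\log d$, then $L_N=L_N^{\rm ora}+o(\log C)$, and a predictor computed from Eq. 2 attains this value. With probability tending to $1$, $\hat T$ matches all but $d/\log^5C$ features correctly, and the classifiers $\hat TW_0$ and $\Pi W_0$ give a test instance the same label.*

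The proof has four steps. We first compare the task with a reference model that has Gaussian classes. We then evaluate the two benchmarks. Next, we show that the former model carries almost no information below the threshold. Last, we pass from cumulative losses to a single sample size. The matching upper bounds are Proposition 1 in Section 2.

**Proof:** *Step 1: the reference model.* Define a law $\tilde{\mathbb P}$ that keeps Eq. 1, draws labels uniformly, and draws $\mathbf x\sim\mathcal N(\tau\mathbf w_y^*,\mathrm{Id})$ given $y$. Let

$$q_W(\mathbf x,y)=\exp\big(\tau\langle\mathbf w_y,\mathbf x\rangle-\tfrac12\tau^2\|\mathbf w_y\|^2\big).$$

On its support, the true law of an example has density $C/q_{W^*}$ relative to the reference law. The KL divergence per example is therefore

$$\kappa=\log C-\mathbb E\log q_{W^*}(\mathbf x,y). \tag{3}$$

Given $\mathbf x$, the component of $\mathbf w_y^*$ along $\mathbf x$ is the maximum $m_C$ of $C$ standard normals, and its orthogonal component is standard Gaussian. We use the classical expansion $\mathbb Em_C=\sqrt{2\log C}-\frac{\log\log C+O(1)}{2\sqrt{2\log C}}$ [3] to obtain

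$$\kappa=\log C-\tau\,\mathbb E\|\mathbf x\|\,\mathbb Em_C+\tfrac12\tau^2(d-1+\mathbb Em_C^2)=\tfrac12\log\log C+O(1).$$

The divergence between the two full laws is $N\kappa$. The Donsker–Varadhan inequality then gives

$$\mathbb Ef\le N\kappa+\log\tilde{\mathbb E}e^f. \tag{4}$$

Write $q_W(\mathcal D_N)=\prod_nq_W(\mathbf x_n,y_n)$. For a distribution $\mu$ on models, put $q_\mu=\int q_W\,\mu(dW)$ and define the predictor

$$p_{\mu,n}(c\mid\mathbf x)\propto q_\mu(\mathcal D_n,(\mathbf x,c))/q_\mu(\mathcal D_n). \tag{5}$$

Let $\Psi_\mu(N)=\mathbb E\log\big(q_{W^*}(\mathcal D_N)/q_\mu(\mathcal D_N)\big)$. When $\mu$ is the law of $W^*$ given $R$, we write $q_R$ and $\Psi_R$.

**Lemma 1.** *Take any law of $(W^*,R)$ with $\mathbb E\|W^*\|_F^2<\infty$, any $\tau$, and $\kappa$ as in Eq. 3. If $\mu$ depends only on $R$, the expected losses of $p_{\mu,0},\dots,p_{\mu,N-1}$ sum to at most $\Psi_\mu(N)+N\kappa$. Moreover,*

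$$\Psi_R(N)\le\sum_{n<N}L_n^R\le\Psi_R(N)+N\kappa.$$

*Proof of Lemma 1.* Each of the $C$ ratios in Eq. 5 has mean $1$ over $\mathbf x$. By Jensen's inequality, the expected logarithm of their sum is at most $\log C$. The ratios at the observed labels telescope. The total loss is thus at most $N\log C-\mathbb E\log q_\mu(\mathcal D_N)=\Psi_\mu(N)+N\kappa$, which proves both upper bounds.

The instances are independent of $(W^*,R)$, and each label is determined by its instance and $W^*$. The chain rule therefore identifies $\sum_{n<N}L_n^R$ with the mutual information $\mathrm I(W^*;\mathcal D_N\mid R)$, as in [4]. For each training set, $W\mapsto q_W/q_R$ is a probability density with respect to the law of $W^*$ given $R$. The difference $\mathrm I(W^*;\mathcal D_N\mid R)-\Psi_R(N)$ is the expected divergence of the true posterior from this distribution, so it is nonnegative. □

*Step 2: the two benchmarks.* Let $n_c$ be the number of examples of class $c$, and put $s_c=\tau^2n_c$, so that $\sum_cs_c=Cs$. Let $Z$ have columns $\mathbf z_c=n_c^{-1/2}\sum_{n:y_n=c}\mathbf x_n$. For an empty class, $\mathbf z_c$ is an independent standard Gaussian vector under both laws. Define $G$ by

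$$\mathbf z_c=\sqrt{s_c}\,\mathbf w_c^*+\mathbf g_c.$$

Under $\tilde{\mathbb P}$, the matrix $G$ is standard Gaussian and independent of the labels and of the variables in Eq. 1.

The *information density* $\imath(U,V)$ of a pair is the logarithm of its joint density relative to the product of its marginals.

**Lemma 2.** *Suppose $(U,V)$ consists of independent bivariate Gaussian pairs with squared correlations $a_k<1$. Then $\bar\imath:=\mathbb E\imath=-\frac12\sum_k\log(1-a_k)$, and $\mathbb Ee^{\lambda(\imath-\bar\imath)}\le e^{\lambda^2\bar\imath}$ for $|\lambda|\le1$.*

*Proof of Lemma 2.* It suffices to treat one standardized pair $V=\sqrt a\,U+\sqrt{1-a}\,g$. Here $\imath=-\frac12\log(1-a)+\frac12(V-g)(V+g)$. The two factors are independent centered Gaussians whose variances multiply to $4a$. The moment generating function of $\imath-\bar\imath$ is thus $(1-\lambda^2a)^{-1/2}\le(1-a)^{-\lambda^2/2}$. □

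We also need the true labels to be balanced.

**Lemma 3.** *Let $\pi_c=\mathbb P(y=c\mid W^*)$. Then $\mathbb E\sum_c|\pi_c-1/C|\to0$ and $\mathbb E\sum_c(s_c-s)^2=o(Cs)$. With probability tending to $1$, $\max_cs_c=O(1)$.*

*Proof of Lemma 3.* We use the following inequality [5, Theorem 1]. If $U_1,\dots,U_k$ are jointly Gaussian, each is standard, and their joint covariance is at most $\lambda\,\mathrm{Id}$, then $\mathbb P(U_1,\dots,U_k\in E)\le\mathbb P(U_1\in E)^{k/\lambda}$ for every measurable $E$.

Condition on $k\le\lceil\log C\rceil$ instances, with pairwise cosines $\xi_{lm}$. Take $U_l=W^{*\top}\mathbf x_l/\|\mathbf x_l\|$ and $\lambda=1+\sum_{l\ne m}|\xi_{lm}|$. Let $E$ be the set on which coordinate $c$ is largest; it has probability $1/C$. Using $1-1/\lambda\le\lambda-1$ and then Hölder's inequality,

$$\mathbb E(C\pi_c)^k\le\mathbb E\,C^{k(\lambda-1)}\le\mathbb E\,C^{k^3|\xi_{12}|}=1+o(1).$$

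The last step holds because $\sqrt d\,\xi_{12}$ is uniformly sub-Gaussian and $\log^4C=o(\sqrt d)$.

The case $k=2$ gives $\chi:=C\,\mathbb E\sum_c(\pi_c-1/C)^2\to0$. The first claim follows by Cauchy–Schwarz. The multinomial variance gives $\mathbb E\sum_c(s_c-s)^2\le Cs(\tau^2+s\chi)$, which proves the second.

The case $k=\lceil\log C\rceil$ and Markov's inequality give $\max_c\pi_c\le e^2/C$ with probability $1-O(1/C)$. A Chernoff bound gives $n_c\le2N\pi_c+2\log C$ for all $c$ with probability at least $1-1/C$. Together these prove the third claim. □

For either benchmark, the entries of $W^*$ given $R$ are independent Gaussians of variance $u$, where $u=1$ from scratch and $u=v$ for the oracle. Under $\tilde{\mathbb P}$, given $R$ and the labels, $Z$ is sufficient for $W^*$. Hence $\log(q_{W^*}/q_R)$ is the information density of $(W^*,Z)$, and its conditional mean is

$$\bar\imath=\frac d2\sum_c\log(1+us_c)\le N\log C.$$

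Both quantities vanish if $u=0$. Apply Eq. 4 and Lemma 2 with $f=\pm\sqrt{\kappa/\log C}\,(\imath-\bar\imath)$. This gives $|\Psi_R(N)-\mathbb E\bar\imath|\le2N\sqrt{\kappa\log C}$.

Now expand $\log(1+us_c)$ around $s$. The linear terms sum to zero, and the second derivative has absolute value at most $1$. Since $dCs=2N\log C$, Lemma 3 yields

$$\Psi_R(N)=\frac{dC}2\log(1+us)+o(N\log C). \tag{6}$$

*Step 3: below the threshold.* The main tool bounds the dependence between two lists whose matching has been lost. Its proof truncates the cycle expansion used in correlation testing [6], [7].

**Lemma 4.** *Let $(U_i,V_i)_{i\le d}$ be i.i.d. pairs with information density $\imath$. For $\theta\ge1$, put*

$$\Lambda=\frac1{d!}\sum_\sigma\prod_ie^{\imath(U_{\sigma(i)},V_i)},\qquad B=\sum_i\big(\imath(U_i,V_i)-\log\theta\big)_+,$$

*where $\sigma$ ranges over permutations. Then*

$$\big(\mathbb E[\Lambda^{1/2}e^{-B}]\big)^2\le\prod_{k=1}^d\frac{\theta+k-1}{k}.$$

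*Proof of Lemma 4.* Let $\mathbb E_0$ make the two lists independent, so that $\mathbb E_0\Lambda=1$. Put $K=\min(e^\imath,\theta)$, and define $\Lambda_K$ like $\Lambda$ with $K$ in place of $e^\imath$. Since $\Lambda$ is symmetric in the $U_j$,

$$\mathbb E[\Lambda^{1/2}e^{-B}]=\mathbb E_0\Big[\Lambda^{1/2}\prod_iK(U_i,V_i)\Big]=\mathbb E_0[\Lambda^{1/2}\Lambda_K]\le(\mathbb E_0\Lambda_K^2)^{1/2}.$$

View $K$ as an integral operator between the $L^2$ spaces of the marginals. Its norm is at most $1$, because $0\le K\le e^\imath$ and $e^\imath$ is the kernel of a conditional expectation. Also, $\operatorname{tr}(KK^*)=\mathbb E_0K^2\le\theta$. Hence $\operatorname{tr}[(KK^*)^l]\le\theta$ for all $l\ge1$. Expanding the square and integrating along cycles gives

$$\mathbb E_0\Lambda_K^2=\frac1{d!}\sum_\sigma\ \prod_{\text{cycles }o\text{ of }\sigma}\operatorname{tr}[(KK^*)^{|o|}]\le\frac1{d!}\sum_\sigma\theta^{\#\text{cycles}(\sigma)}.$$

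The last sum equals $\theta(\theta+1)\cdots(\theta+d-1)$. □

Take $U_i=((\Pi W_0)_i,(\Pi M_0)_i)$ and $V_i=(Z_i,M_i)$. Under $\tilde{\mathbb P}$ and given the labels, these pairs are i.i.d. and satisfy Lemma 2, with squared correlations $rs_c/(1+s_c)$ and $\rho$. Their mean information density is

$$A_y=\frac12\sum_c\phi(s_c)+I_{\rm meta},\qquad\phi(t)=\log\frac{1+t}{1+vt}. \tag{7}$$

Since $-1\le\phi''\le0$, we have $A_y\le A$ for every label sequence.

Under the same conditional law, $q_S/q_{\rm scr}$ is the density of $Z$ given $S$ relative to the marginal law of $Z$. By Bayes' rule it equals $\Lambda/\Lambda_{\rm meta}$, where $\Lambda_{\rm meta}$ is formed from the meta-representations alone. The quantity $\mathbb E\log\Lambda_{\rm meta}$ is a KL divergence, so

$$\Psi_{\rm scr}(N)-\Psi_S(N)\le\mathbb E\log\Lambda.$$

Assume $A\le(1-\varepsilon)\log d$ and take $\theta=d$. Lemma 4 gives $\tilde{\mathbb E}[\Lambda^{1/2}e^{-B}]\le2^d$. Given the labels, Lemma 2 bounds the mean of $e^{\varepsilon\imath}$ by $e^{\varepsilon(1+\varepsilon)A}\le d^\varepsilon$, so $\tilde{\mathbb E}e^{\varepsilon B}\le2^d$. Applying Eq. 4 to $\frac12\log\Lambda-B$ and to $\varepsilon B$, we obtain

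$$\Psi_{\rm scr}(N)-\Psi_S(N)\le2(1+1/\varepsilon)(N\kappa+d). \tag{8}$$

*Step 4: a single sample size.* Combine Lemma 1, Eq. 6, Eq. 8 and $L_n\le L_n^{\rm scr}$. For both benchmarks, and in case (a) also for $R=S$ with $u=1$,

$$\sum_{n<N}L_n^R=\frac{dC}2\log(1+us)+o(N\log C)+O(d). \tag{9}$$

Fix $\eta\in(0,\varepsilon/4)$ and let $N'=N+\lceil\eta N+d/\sqrt{\log C}\rceil$. The corresponding value of $s$ is $s'=(1+\eta)s+o(1)$. Since $\phi$ is concave with $\phi(0)=0$ and $0\le\phi'\le1$, the value of $A$ increases by at most $\eta A+O(\sqrt{\log C})$. Thus case (a) persists with $\varepsilon/2$, and Eq. 9 holds at $N'$ as well.

Subtract the two instances of Eq. 9. The errors are $o((N'-N)\log C)$, so monotonicity gives

$$L_N^R\ge\frac1{N'-N}\sum_{N\le n<N'}L_n^R\ge\Big(\frac u{1+us'}-o(1)\Big)\log C.$$

Letting $\eta\downarrow0$ proves the lower bounds for the benchmarks and for (a). The lower bound in (b) follows from $L_N\ge L_N^{\rm ora}$.

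Proposition 1 supplies predictors $\hat p$ whose test losses match these bounds in probability. Averaging $\hat p$ with the uniform distribution costs at most $\log2$ and caps the loss at $\log(2C)$. The bounds therefore match in expectation too. Proposition 1 also contains the remaining claims in (b).

Finally, suppose a learner has accuracy $\beta$, either without side information or in case (a). Average the point mass at its prediction, the from-scratch predictor $\hat p$, and the uniform distribution. This mixture has expected loss at most

$$\log3+\Big(\frac{1-\beta}{1+s}+o(1)\Big)\log C.$$

The lower bound forces $\beta\to0$. ∎

The threshold balances two amounts of information. Identifying the counterpart of one feature takes $\log d$ nats. The meta-representation supplies $I_{\rm meta}$ nats, and the labelled examples supply $I_{\rm lab}$. With many classes, this gives a simple sample complexity.

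**Corollary 1.** *Let $\log d\ll C\le d^{O(1)}$, let $r$ be bounded away from zero, and let $I_{\rm meta}\le(1-\varepsilon)\log d$ for a fixed $\varepsilon\in(0,1)$. Put*

$$N^*=\frac{d\,(\log d-I_{\rm meta})}{r\log C}.$$

*With at most $(1-\varepsilon)N^*$ examples, every learner has error $1-o(1)$. With $\lceil(1+\varepsilon)N^*\rceil$ examples, the error of $\hat TW_0$ is within $o(1)$ of that of $\Pi W_0$, which is zero if $r=1$. Even a learner that adaptively chooses the $N$ instances to be labelled has error at least $1-N/N^*-o(1)$.*

**Proof:** For $N=O(N^*)$ we have $s\to0$ and $I_{\rm lab}=(1+o(1))\,rN\log C/d$. Theorem 1, with $\varepsilon^2/2$ in place of $\varepsilon$, gives the first two claims.

For the third, fix the learner's random seed and draw $N'=\lfloor(1-\eta)N^*\rfloor$ fresh examples. By Theorem 1(a), their labels have entropy at least $N'L_{N'}=(1-o(1))N'\log C$ given their instances and $S$. The $N$ answers have entropy at most $N\log C$. If the learner has error $\mathcal E$, Fano's inequality gives

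$$(1-o(1))N'\log C\le N\log C+N'(\log2+\mathcal E\log C).$$

Divide by $N'\log C$ and let $\eta\downarrow0$. ∎

**Remark 1.** The bound in [1], like the hypothesis transfer bound [8] that it extends, assumes a common feature space. Recent theory studies transport maps between input and output distributions [9], partially observed feature sets [10], and hidden correspondences between instances and labels [11]. An early relative of our question is [12, Section 9]. It shows that a convex program given the unordered entries of one vector still needs about $d-\log d$ linear measurements. We know of no earlier sharp threshold for reusing a classifier when the feature correspondence is unknown.

**Remark 2.** Recovering $\Pi$ in the *reference* model is Gaussian database alignment. The threshold of $\log d$ nats per row for that problem is due to Dai, Cullina and Kiyavash [13]; see [14], [15] for related and later results. Theorem 1 requires two further things. The actual classes are polyhedral cones, and their divergence $N\kappa$ from the reference model is unbounded. Also, failure to recover $\Pi$ does not by itself prevent $W_0$ from helping prediction. Our comparison is similar in spirit to the Gaussian approximation of random quantization in [16].

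**Remark 3.** Exact learning curves have been studied for a fixed number of classes and product priors [17], [18], and an all-or-nothing transition is known for sparse regression [19]. With discrete priors, these problems typically have a range of sample sizes in which recovery is possible but no efficient method is known. Theorem 1 shows that many-class reuse has no such range, to leading order.

## 2 Derivation and Analysis of the OT Solver

Up to a constant, the data term of Eq. 2 is $\sum_c\|\mathbf z_c-\sqrt{s_c}\,\mathbf w_c\|^2$. For fixed $T$, the minimizer is

$$\hat{\mathbf w}_c=\frac{\sqrt r\,T\mathbf w_{0,c}+v\sqrt{s_c}\,\mathbf z_c}{1+vs_c}. \tag{10}$$

Substituting it leaves the objective $\langle T,\hat Q\rangle$, where

$$\hat Q_{ij}=\frac{\sqrt\rho}{1-\rho}\,Q_{ij}+\sum_c\frac{(Z_{ic}-\sqrt{rs_c}\,W_{0,jc})^2}{1+vs_c}. \tag{11}$$

So $\hat T$ is an optimal vertex of the OT problem with uniform marginals and cost $\hat Q$. It can be found in $O(Nd+d^2C+d^3)$ arithmetic operations. We predict with $\hat p(c\mid\mathbf x)\propto q_{\hat W}(\mathbf x,c)$. The *from-scratch predictor* uses Eq. 10 with $(r,v)$ replaced by $(0,1)$, and the *oracle predictor* uses it with $T=\Pi$.

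**Proposition 1.** *Under the assumptions of Theorem 1,*

$$-\log\hat p(y\mid\mathbf x)\le\Big(\frac u{1+us}+o_P(1)\Big)\log C. \tag{12}$$

*This holds with $u=1$ for the from-scratch predictor and with $u=v$ for the oracle predictor. In case (b), it holds with $u=v$ for the predictor that uses $\hat T$, and the two claims about $\hat T$ in Theorem 1(b) hold.*

To preserve the top-ranked class, we need a smaller fraction of mismatches than Eq. 4 provides. We therefore couple the true data with Gaussian data and use rotation invariance to spread the discrepancy evenly over the features.

**Proof:** Relabel the former features so that $\Pi=\mathrm{Id}$, and let $\Omega=[W_0,\Xi,G]\in\mathbb R^{d\times3C}$. The tool for the coupling is Talagrand's inequality.

**Lemma 5.** [20] *If a random vector has KL divergence $k$ from the standard Gaussian law, then it can be coupled with a standard Gaussian vector at expected squared distance at most $2k$.*

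Under $\tilde{\mathbb P}$, the matrix $\Omega$ is standard Gaussian and independent of the labels. Apply Lemma 5 conditionally on the labels. By data processing and the chain rule, there is a standard Gaussian $\tilde\Omega$, independent of the labels, with

$$\mathbb E\|\Omega-\tilde\Omega\|_F^2\le2N\kappa. \tag{13}$$

A common rotation of the instances and of the columns of $W_0$ and $\Xi$ preserves every label. Hence the conditional law of $\Omega$ is invariant under left multiplication by orthogonal matrices. By averaging the coupling over this group, we may assume that the pair $(\Omega,\tilde\Omega)$ is invariant too. The aligned meta-representations are independent of $\Omega$ and the labels, and we keep the whole coupling independent of them.

Let $D_i=\|\Omega_i-\tilde\Omega_i\|$ and $F=\|\Omega-\tilde\Omega\|_F$. Given the singular values of $\Omega-\tilde\Omega$, the variable $D_i^2$ is distributed as $F^2$ times a convex combination of the squared coordinates of a uniform unit vector. Jensen's inequality gives

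$$\mathbb E[D_i^{24}\mid F]=O\big((F^2/d)^{12}\big). \tag{14}$$

*Recovering the matching.* Assume case (b) and set $\eta=\varepsilon/14$, so that $\log d\le(1-7\eta)A$. Since $\phi(s)\ge rs/(1+s)^2$, we have $2N\log C/d=Cs=O(A)$. By Lemma 3, a Taylor expansion of Eq. 7, and Eq. 13, the event

$$\mathcal G=\Big\{\max_cs_c=O(1),\quad A_y\ge(1-\eta)A,\quad F^2\le N\sqrt{\log C}\Big\}$$

has probability tending to $1$. On this event, $F^2/d=O(A/\sqrt{\log C})$.

Let $\imath_{ij}=\imath(U_j,V_i)$, with the pairs and the reference information density of Step 3. Up to terms depending only on $i$ or only on $j$, this equals $-\hat Q_{ij}/2$. Hence the permutation $\sigma$ of $\hat T$ maximizes $\sum_i\imath_{i\sigma(i)}$. Up to such terms, $\imath_{ij}$ depends on $\Omega$ only through

$$b_{ij}=\sum_c\frac{\sqrt{rs_c}}{1+vs_c}Z_{ic}W_{0,jc}=\langle\Omega_i,\Gamma\Omega_j\rangle.$$

The matrix $\Gamma$ depends only on the labels. It is block diagonal, with one rank-one block of norm at most $\sqrt{s_c(1+s_c)}$ for each class. On $\mathcal G$ we thus have $\|\Gamma\|_{\rm op}=O(1)$ and $\|\Gamma\|_F^2=O(A)$.

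Mark quantities computed from $\tilde\Omega$ with a tilde. By Gaussian concentration and $A\ge\log d$, all vectors $\Gamma\tilde\Omega_i$ and $\Gamma^\top\tilde\Omega_i$ have norm $O(\sqrt A)$ with probability tending to $1$. Then, for a constant $K_\eta$ and all $i,j$,

$$|b_{ij}-\tilde b_{ij}|=O\big(\sqrt A\,(D_i+D_j)+D_iD_j\big)\le\eta A+K_\eta(D_i^2+D_j^2).$$

Let $\mathcal M=\{i:\sigma(i)\ne i\}$. This set is mapped onto itself by $\sigma$, so row and column terms cancel when we compare $\sigma$ with the identity. Optimality gives

$$0\le\sum_{i\in\mathcal M}\Big(\max_{j\ne i}\tilde\imath_{ij}-\tilde\imath_{ii}+2\eta A+4K_\eta D_i^2\Big)\le\sum_{i\in\mathcal M}(e_i-\eta A), \tag{15}$$

where

$$e_i=\Big(\max_{j\ne i}\tilde\imath_{ij}-\log d-\eta A\Big)_++\big((1-2\eta)A-\tilde\imath_{ii}\big)_++\big(4K_\eta D_i^2-\eta A\big)_+.$$

We bound the expectations of these three terms on $\mathcal G$.

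- For $j\ne i$, the variable $e^{\tilde\imath_{ij}}$ has mean $1$. Since $t_+\le e^t$, the first expectation is at most $e^{-\eta A}$.
- Lemma 2 with $\lambda=-\eta/2$, applied given the labels, bounds the second by $(2/\eta)e^{-\eta^2A/4}$.
- Since $(t-\eta A)_+\le t^{12}/(\eta A)^{11}$, Eq. 14 bounds the third by $O(A/\log^6C)$.

The first two bounds are polynomially small in $d$, so $\mathbb E[e_i\mathbf 1_{\mathcal G}]=O(A/\log^6C)$. Eq. 15 gives $|\mathcal M|\le\sum_ie_i/(\eta A)$. By Markov's inequality, $|\mathcal M|\le d/\log^5C$ with probability tending to $1$.

*Preserving the predicted class.* For each $c$, the probability that $\sum_iW_{0,ic}^4>4d$ is smaller than any power of $1/d$, by Markov's inequality for a high central moment. Hence, with probability tending to $1$, Cauchy–Schwarz gives

$$\max_c\|(\hat T-\mathrm{Id})\mathbf w_{0,c}\|^2\le4\max_c\sum_{i\in\mathcal M}W_{0,ic}^2\le8d\,(\log C)^{-5/2}. \tag{16}$$

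On an independent test instance, the largest change in any of the $C$ scores is therefore $O_P(\sqrt d\,(\log C)^{-3/4})$. The scores of $W_0$ are $\|\mathbf x\|$ times $C$ independent standard normals. The gap between the two largest of these normals, multiplied by $\sqrt{2\log C}$, converges in law to an exponential variable [3]. The winning margin thus has order $\sqrt d\,(\log C)^{-1/2}$, and the winner is preserved with probability tending to $1$.

*Bounding the loss.* Let $\Delta_c=\mathbf w_c^*-\hat{\mathbf w}_c$. For the from-scratch and oracle predictors, respectively,

$$\Delta_c=\frac{\mathbf w_c^*-\sqrt{s_c}\,\mathbf g_c}{1+s_c}\qquad\text{and}\qquad\Delta_c=\frac{\sqrt v\,\boldsymbol\xi_c-v\sqrt{s_c}\,\mathbf g_c}{1+vs_c}.$$

Each is a combination of the three class-$c$ columns of $\Omega$, whose squared coefficients sum to $u/(1+us_c)\le1$. By Eq. 13, replacing $\Omega$ with $\tilde\Omega$ changes these vectors by a total expected squared norm of at most $2N\kappa=o(dC)$.

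For a uniformly random class $c$, Lemma 3 gives $s_c-s=o_P(1)$. Consequently,

$$\|\Delta_c\|^2/d=\frac u{1+us}+o_P(1).$$

By the first claim of Lemma 3, this also holds for the test label $y$. By Eq. 16, it remains true in case (b) when $\hat T$ replaces $\Pi$. Now decompose the loss:

$$-\log\hat p(y\mid\mathbf x)=\log\frac{\sum_cq_{\hat W}(\mathbf x,c)}C+\log\frac C{q_{W^*}(\mathbf x,y)}+\tau\langle\mathbf x-\tau\mathbf w_y^*,\Delta_y\rangle+\frac{\tau^2}2\|\Delta_y\|^2.$$

- The first term is the logarithm of a variable of mean $1$, so its positive part is $O_P(1)$.
- The second is a log-likelihood ratio of mean $\kappa$ whose negative part has mean at most $1$. It is therefore $O_P(\kappa)$.
- The third equals $\tau\|\Delta_y\|\zeta$, where $\zeta$ would be standard normal if the test example followed the reference law. The one-example version of Eq. 4 with $f=\zeta^2/4$ gives $\mathbb E\zeta^2\le4\kappa+2$. This term is thus $O_P(\sqrt{\kappa\log C})$.
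- The fourth equals $\|\Delta_y\|^2\log C/d$.

Summing the four terms proves Eq. 12. ∎

## 3 Discussion

**The value of the former model:** Without the former model, accuracy vanishes for every $N=O(dC/\log C)$. With a perfectly related model and $C\gg\log d$, about $d\log d/\log C$ examples give vanishing error, even without meta-representations. In this case every label contributes the full $\log C$ nats that it can carry. Choosing the instances adaptively saves nothing to leading order.

**The value of the meta-representation:** In Corollary 1, one nat of meta-information per feature replaces $d/(r\log C)$ labelled examples. An average of one example per class becomes sufficient when $rC\log C$ passes $d(\log d-I_{\rm meta})$. For general $C$, put $b=\exp(2(\log d-I_{\rm meta})/C)$. When $b>1$, the equation $A=\log d$ gives

$$N=\frac{dC}{2\log C}\cdot\frac{b-1}{1-vb}.$$

If $vb\ge1$, the tasks are too weakly related for the threshold to be reached.

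**Scope:** Theorem 1 assumes isotropic Gaussian instances, equal feature dimensions, and known $r$ and $\rho$. It is a leading-order statement whose error terms decay only logarithmically in $C$. Eq. 2 keeps the semantic cost and the biased regularizer of [1], but it changes the data term and restricts $T$ to permutations. We make no claim about the original square loss, or about heterogeneous classes.

## 4 Additional Results

### 4.1 Arbitrary Former Models and Costs

OT also gives a near-optimal learner when the former model is not random. Fix any $W_0\in\mathbb R^{d\times C}$, any $Q\in\mathbb R^{d\times d}$, and any $v\ge0$ and $\tau>0$. Let $\mathbb P(\Pi)\propto e^{-\langle\Pi,Q\rangle}$ and $W^*=\Pi W_0+\sqrt v\,\Xi$. Examples are generated as before, with ties broken by a fixed rule. Let $L_N$ be the optimal loss, and define $\kappa$ by Eq. 3.

Let $T$ be the entropic OT plan [21], which minimizes $\langle T,Q\rangle+\sum_{ij}T_{ij}\log T_{ij}$ over doubly stochastic matrices. Let $\mu$ draw the rows of a model independently, with row $i$ drawn from $\sum_jT_{ij}\mathcal N(W_{0,j},v\,\mathrm{Id})$. Then $q_\mu$ is a product of $d$ sums of explicit Gaussian integrals. Given $T$ and the class sums, evaluating Eq. 5 takes $O(d^2C)$ operations.

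**Theorem 2.** *For all $N\ge0$ and $m\ge1$, the average of $p_{\mu,N},\dots,p_{\mu,N+m-1}$ has expected cross-entropy at most*

$$L_N+\frac{d+(N+m)\kappa}m.$$

**Proof:** The plan has the form $T_{ij}=a_ie^{-Q_{ij}}b_j$, so a permutation $\sigma$ has probability $\prod_iT_{i\sigma(i)}/\operatorname{per}T$. The Egorychev–Falikman theorem [22] states that every doubly stochastic matrix has permanent at least $d!/d^d\ge e^{-d}$. Hence the law of $W^*$ is at most $e^d\mu$, and $\Psi_\mu\le\Psi_R+d$ for $R=(W_0,Q)$.

By Lemma 1, the excess losses of $p_{\mu,n}$ over $L_n$, for $n<N+m$, sum to at most $d+(N+m)\kappa$. Each excess is nonnegative, so the same bound holds for the last $m$ terms. The claim follows from the convexity of $-\log$ and from $L_n\le L_N$ for $n\ge N$. ∎

For example, let $v=0$, and let $W_0$ have unit columns with pairwise inner products at most $\omega\in[0,1)$. Take $\tau=\mathbb E\max_c\langle\mathbf w_{0,c},\mathbf x\rangle$. The Sudakov–Fernique inequality gives $\tau\ge\sqrt{1-\omega}\,\mathbb Em_C$, so

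$$\kappa=\log C-\tau^2/2\le\omega\log C+\tfrac12\log\log C+O(1).$$

Suppose $C\to\infty$, $\omega\to0$ and $N\log C\gg d$. Then, for every cost matrix, this learner needs only $(1+o(1))N$ examples to come within $o(\log C)$ of the best loss achievable from $N$ examples.

**Remark 4.** Combining matrix scaling with the permanent bound is the idea of [23]. Doubly stochastic matrices were used for online learning of permutations in [24].

### 4.2 Tasks with Few Classes

We return to Eq. 1 and show that a growing number of classes is necessary. Let $\mathcal E_N$ and $\mathcal E_N^{\rm scr}$ be the optimal classification errors with and without $S$.

**Theorem 3.** *Fix $C\ge2$ and $\varepsilon\in(0,1)$, and assume $I_{\rm meta}\le(1-\varepsilon)\log d$. There is $\gamma=\gamma(C,\varepsilon)>0$ such that, for all large $d$, all $r$ and all $N$,*

$$\mathcal E^{\rm scr}_{N+m}\le\mathcal E_N+d^{-\gamma},\qquad m=\lceil d^{-\gamma}(N+d)\rceil.$$

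**Proof:** Let $W^\delta$ be $W^*$ plus independent Gaussian noise of standard deviation $\delta=d^{-\varepsilon/(4C)}$ in each entry. Take $U_i$ as in Step 3 and $V_i=(W_i^\delta,M_i)$. For large $d$, their mean information density is at most $\frac C2\log(1+\delta^{-2})+I_{\rm meta}\le(1-\varepsilon/2)\log d$. Since $M$ and $W^\delta$ are independent,

$$\mathrm I(S;W^\delta)\le\mathrm I\big((W_0,M_0);(W^\delta,M)\big)=\mathbb E\log\Lambda.$$

Use Lemma 4 with $\theta=d^{1-\varepsilon/4}$ and Jensen's inequality, and then Lemma 2 with $\lambda=\varepsilon/8$. This gives

$$\mathbb E\log\Lambda\le\theta(1+\log d)+2\,\mathbb EB\le\theta(1+\log d)+\frac{16}\varepsilon d^{1-\varepsilon^2/64}.$$

The noise reverses the order of two given class scores with probability $\arctan(\delta)/\pi$. Hence $W^\delta$ has error at most $C^2\delta$, and Fano's inequality makes $\mathrm H(y\mid\mathbf x,W^\delta)$ polynomially small in $d$. For a suitable $\gamma>0$ and every $n$,

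$$\sum_{k<n}\mathrm I(S;y\mid\mathbf x,\mathcal D_k)=\mathrm I(S;\mathcal D_n)\le\mathrm I(S;W^\delta)+n\,\mathrm H(y\mid\mathbf x,W^\delta)\le d^{-3\gamma}(d+n).$$

Take $n=N+m$. Then some $k\in[N,N+m)$ satisfies $\mathrm I(S;y\mid\mathbf x,\mathcal D_k)\le2d^{-2\gamma}$. A learner without $S$ can draw a substitute from its conditional law given $(\mathbf x,\mathcal D_k)$. By Pinsker's inequality, this increases the error by at most $d^{-\gamma}$. Both optimal errors are nonincreasing in the sample size, which completes the proof. ∎

With a fixed number of classes, even a perfectly related former model is thus worth only $o(N+d)$ examples, up to a vanishing difference in error, unless $I_{\rm meta}\ge(1-o(1))\log d$.
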